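\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}

\title{The complexity of deterministic gradient methods on ill-conditioned log-barrier functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{alg}{Algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand\a{{\bf a}}
\renewcommand\c{{\bf c}}
\renewcommand\d{{\bf d}}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\h{{\bf h}}
\newcommand\q{{\bf q}}
\renewcommand\r{{\bf r}}
\renewcommand\u{{\bf u}}
\newcommand\w{{\bf w}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\one{{\bf 1}}
\newcommand\zero{{\bf 0}}
\newcommand\R{\mathbb R}
\DeclareMathOperator{\Sp}{span}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\begin{document}
\maketitle

\begin{abstract}
Karimi and Vavasis bound the iteration count of their corrected conjugate gradient method by the condition number on the initial level set. For the log-barrier function of a polyhedron, this number can be exponential in the initial residual $\Delta$. We study how far the bound can be improved by using the condition number $\kappa$ of the Hessian at the optimizer.

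Let $\Delta\ge1$, $\kappa\ge\max(2,\Delta)$ and $\epsilon\le1/2$. We prove that in high dimension every deterministic black-box method needs $\Omega(\sqrt\kappa\,(\sqrt\Delta+\ln(1/\epsilon)))$ queries in the worst case to reach residual $\epsilon\Delta$, even if a query may be an exact subspace optimization. We also prove two upper bounds. Optimization over the span of all previous gradients attains the lower bound in iterations when $\kappa\ge\Delta\ln^4(2+\Delta)$. A second method, given the problem parameters and exact arithmetic, attains it in gradient evaluations when $\kappa\ge\Delta^3$. Neither upper bound depends on the number of variables or constraints.
\end{abstract}

\section{Conjugate gradient and log-barrier functions}

Linear conjugate gradient (CG) \cite{HS} reduces the residual of a convex quadratic by a factor $\epsilon$ in a number of iterations proportional to $\ln(1/\epsilon)$ times the square root of the condition number. Its classical nonlinear variants have no such guarantee, because their gradients need not remain orthogonal. Karimi and Vavasis \cite{KV}, building on Nemirovsky and Yudin \cite{NY}, measure this loss of independence by two inequalities and restore them by subspace optimization. Under a sufficient-decrease assumption, their method CGSO recovers the iteration bound of linear CG. The condition number in that bound is taken over the whole level set of the starting point $\x^0$.

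One of their test classes consists, after division by the barrier weight, of the {\em log-barrier functions}
\begin{equation}\label{barrier}
f(\x)=\c^T\x-\sum_i\ln s_i(\x),\qquad s_i(\x)=\a_i^T\x-b_i .
\end{equation}
The sum is finite, constraints may be repeated, and $f=+\infty$ unless all slacks $s_i$ are positive. Karimi and Vavasis observe that for this class their condition number depends strongly on $\x^0$ and may fall as the optimizer $\x^*$ is approached. The effect can be exponential. Write $v_f(\x)=f(\x)-f(\x^*)$ for the residual. The function $\sum_i(x_i-\ln x_i)$ has Hessian $I$ at $\x^*$, but the level set $v_f\le\Delta$ contains $(e^{-\Delta},1,\ldots,1)$, where the curvature is $e^{2\Delta}$. Hinder and Ye \cite{HY} discuss the same phenomenon for gradient descent.

We ask whether the condition number on the level set can be replaced by the one at the optimizer, and at what price. Accordingly, we say that \eqref{barrier} has {\em parameters} $(L,l,\Delta)$ if it has a minimizer and
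\[
0\prec lI\preceq\nabla^2f(\x^*)\preceq LI,\qquad v_f(\x^0)\le\Delta .
\]
Throughout, $\kappa=L/l$, $\Delta\ge1$ and $0<\epsilon\le1/2$. The task is to find $\x$ with $v_f(\x)\le\epsilon\Delta$. Arithmetic is exact, and all implied constants are absolute.

For ill-conditioned problems the price is a factor $\sqrt\Delta$ in the cost of the first halvings of the residual. In Section~\ref{sec:analysis} we show that fully independent gradients solve the problem in
\begin{equation}\label{upper1}
O\bigl(\sqrt{\kappa\Delta}+\sqrt\kappa\ln(1/\epsilon)+\Delta\ln^2(2+\Delta)\bigr)
\end{equation}
iterations. Our main result, in Section~\ref{sec:lower}, is that the first two terms are necessary for every deterministic black-box method, provided $\kappa\ge\max(2,\Delta)$ and the dimension is large. The iterations counted in \eqref{upper1} are expensive, so in Sections~\ref{sec:eval} and \ref{sec:dd} we give a method that knows $(L,l,\Delta)$ and uses
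\begin{equation}\label{upper2}
O\bigl(\sqrt{\kappa\Delta}+\sqrt\kappa\ln(1/\epsilon)+\Delta^2\bigr)
\end{equation}
gradient evaluations. Thus for $\kappa\ge\max(2,\Delta^3)$ the deterministic, dimension-free gradient complexity of the class is $\Theta(\sqrt\kappa\,(\sqrt\Delta+\ln(1/\epsilon)))$.

The closest later work on CGSO uses global curvature bounds. Karimi and Vavasis \cite{KV2} obtain the optimal number of evaluations for smooth convex functions by combining CG with accelerated gradient. Kuruzov, Dorofeev and Gasnikov \cite{KDG} determine what memory a subspace method needs in order to accelerate. The classical lower bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$ \cite{NY}, which Nemirovsky extended to subspace queries (see \cite{KDG}), does not grow with $\Delta$.

Log-barrier functions are also self-concordant. For such functions, Tran-Dinh, Kyrillidis and Cevher \cite{TKC} prove local linear convergence of a gradient method, and Gao and Goldfarb \cite{GG} prove a global linear rate that involves the level-set constants. Dvurechensky and Nesterov \cite{DN} show that about $\sqrt\Delta$ Newton steps suffice, but each step solves a linear system whose condition number is not bounded by $\kappa$. Vladu \cite{Vladu} implements interior-point methods with gradients only, with a count that grows with the dimension. We know of no earlier lower bound for the class \eqref{barrier} that exhibits the product $\sqrt{\kappa\Delta}$, nor of a dimension-free upper bound with this leading term.

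\section{An analysis of independent gradients}\label{sec:analysis}

Superscripts on vectors count iterations, $\g^j=\nabla f(\x^j)$, and $\|\cdot\|$ is the 2-norm. We write $\|\h\|_G^2=\h^TG\h$ and $\|\h\|_\x^2=\h^T\nabla^2f(\x)\h$.

For the upper bounds we scale each constraint so that $s_i(\x^*)=1$, which changes $f$ only by a constant. If $A$ has rows $\a_i^T$, then
\[
\nabla f(\x)=\sum_i\Bigl(1-\frac1{s_i(\x)}\Bigr)\a_i,\qquad
\nabla^2f(\x)=\sum_i\frac{\a_i\a_i^T}{s_i(\x)^2},\qquad \nabla^2f(\x^*)=A^TA .
\]
With $\varphi(t)=t-1-\ln t\ge0$, direct substitution gives
\begin{equation}\label{breg}
f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle=\sum_i\varphi\bigl(s_i(\y)/s_i(\x)\bigr).
\end{equation}
In particular $v_f(\y)=\sum_i\varphi(s_i(\y))$.

Let $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. Since $f$ is self-concordant, \cite[Theorems 4.1.5, 4.1.7, 4.1.8]{Nes} give
\begin{equation}\label{sc}
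\omega(\|\y-\x\|_\x)\le f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\le\omega_*(\|\y-\x\|_\x).
\end{equation}
The right inequality requires $\|\y-\x\|_\x<1$, which also ensures that $\y$ is feasible. We will use the elementary bounds $\omega(t)\ge t^2/(2+2t)$ and $\omega(t)+\omega_*(t')\ge tt'$, as well as $\omega_*(t)\le t^2$ for $0\le t\le1/2$.

Let $\w(\x)$ be the vector with entries $w_i(\x)=\min(1/s_i(\x),2)$. Our analysis rests on three properties.
\begin{enumerate}[(a)]
\item If $v_f(\x)\le V$, then $\|\x-\x^*\|^2\le4V(1+V)/l$.
\item If $v_f(\x)\le V$, then at most $\lfloor6V\rfloor$ eigenvalues of $\nabla^2f(\x)$ exceed $4L$.
\item $\|\w(\y)-\w(\x)\|^2\le8\,\bigl(f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\bigr)$.
\end{enumerate}
For (a), put $t=\|\x-\x^*\|_{\x^*}$. By \eqref{sc}, $t^2/(2+2t)\le V$, so $t\le V+\sqrt{V^2+2V}\le2\sqrt{V(1+V)}$.

For (b), note that $\varphi(1/2)>1/6$, so at most $\lfloor6V\rfloor$ slacks are below $1/2$. The other terms of the Hessian sum to at most $4A^TA$.

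For (c), let $s\le s'$ be the values of one slack at the two points, and let $w\ge w'$ be the corresponding entries. Then $w'\ge(s/s')w$, so $w-w'\le2(1-s/s')$. Taylor's theorem gives $\varphi(t)\ge\frac12\bigl((t-1)/\max(1,t)\bigr)^2$, so both $\varphi(s/s')$ and $\varphi(s'/s)$ are at least $\frac12(1-s/s')^2$. Now use \eqref{breg}.

\begin{lemma}\label{lem:indep}
Let $v_f(\x^0)\le V$ with $V>0$, and let $m=2^p$ be a power of two with
\[
m>16(p+1)^2V+23\sqrt{\kappa(1+V)} .
\]
Suppose that the feasible points $\x^0,\ldots,\x^{m-1}$ satisfy
\begin{equation}\label{indep}
\langle\g^k,\x^k-\x^j\rangle=0,\qquad\langle\g^k,\g^j\rangle=0\qquad(j<k).
\end{equation}
Then $v_f(\x^{m-1})\le V/2$.
\end{lemma}

\noindent{\bf Remark.} Equations \eqref{indep} are the relations of linear CG that the two inequalities in \cite[Lemma 1]{KV} relax. The new ingredient in the proof is that only a few constraints can ever have a small slack. We count them by the dyadic argument of Rademacher and Menshov.

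\medskip
\begin{proof}
By \eqref{breg} and \eqref{indep}, the values $f(\x^j)$ are nonincreasing. Assume $v_f(\x^{m-1})>V/2$ and write $\w^j=\w(\x^j)$. By (c),
\begin{equation}\label{wdiff}
\|\w^0-\one\|^2\le8V,\qquad\|\w^j-\w^k\|^2\le8\bigl(f(\x^j)-f(\x^k)\bigr)\quad(j<k).
\end{equation}

Let $J$ be the set of $i$ such that $w_i^j=2$ for some $j<m$. Call a subinterval of $[0,m-1]$ dyadic if it has the form $[k2^\nu,(k+1)2^\nu]$ with integers $k,\nu\ge0$. Every $[0,j]$ with $j<m$ splits into at most $p$ dyadic intervals. For $i\in J$, the Cauchy--Schwarz inequality therefore gives
\[
1\le(p+1)\Bigl((w_i^0-1)^2+\sum_{[j,k]\ \rm dyadic}(w_i^j-w_i^k)^2\Bigr).
\]
Sum over $i\in J$. By \eqref{wdiff}, the first term in the parentheses contributes at most $8V$, and so do the intervals of each of the $p$ lengths. Hence
\begin{equation}\label{Jbound}
|J|\le8(p+1)^2V .
\end{equation}

Let $P$ be the orthogonal projector onto the orthogonal complement of $\Sp\{\a_i:i\in J\}$. For $0\le k<m/2$ put $\y^k=\g^{2k}-\g^{2k+1}$. Since $w_i^j=1/s_i(\x^j)$ for $i\notin J$, we have $P\y^k=PA^T(\w^{2k+1}-\w^{2k})$. By \eqref{wdiff},
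\begin{equation}\label{Py}
\sum_k\|P\y^k\|^2\le8LV .
\end{equation}

By \eqref{indep} and convexity, $\langle\g^j,\x^0-\x^*\rangle=\langle\g^j,\x^j-\x^*\rangle>V/2$. Also $\|\y^k\|\ge\|\g^{2k}\|$. Bessel's inequality and (a) now give
\begin{equation}\label{bessel}
\sum_k\frac1{\|\y^k\|^2}\le\sum_j\frac1{\|\g^j\|^2}\le\frac{4\|\x^0-\x^*\|^2}{V^2}\le\frac{16(1+V)}{lV}.
\end{equation}

The $\y^k$ are mutually orthogonal and $I-P$ has trace at most $|J|$. Therefore, by \eqref{Py} and \eqref{bessel},
\[
\frac m2-|J|\le\sum_k\frac{\|P\y^k\|^2}{\|\y^k\|^2}\le\sum_k\frac{\|P\y^k\|}{\|\y^k\|}\le\sqrt{128\,\kappa(1+V)} .
\]
Together with \eqref{Jbound}, this contradicts the choice of $m$.
\end{proof}

Relations \eqref{indep} hold if the search space keeps all gradients. This is the greedy first-order method in the terminology of Drori and Taylor \cite{DT}. It needs no parameters and is linear CG on a quadratic.

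\begin{theorem}\label{thm:greedy}
Let $f$ be a log-barrier function with parameters $(L,l,\Delta)$, and let $\x^{j+1}$ minimize $f$ over $\x^0+\Sp\{\g^0,\ldots,\g^j\}$. Then the residual is at most $\epsilon\Delta$ after the number of iterations in \eqref{upper1}.
\end{theorem}

\begin{proof}
The optimality conditions give \eqref{indep} for all $j<k$, so Lemma~\ref{lem:indep} applies with any iterate in the role of $\x^0$. Its hypothesis on $m$ is met by a power of two of size $O(\sqrt{\kappa(1+V)}+V\ln^2(2+V))$. Sum over $V=2^{-i}\Delta$ for $0\le i<\lceil\log_2(1/\epsilon)\rceil$.
\end{proof}

\section{Hiding the active constraints}\label{sec:lower}

We now show that the term $\sqrt{\kappa\Delta}$ cannot be removed. Fix any integer $D\ge0$. A {\em query} consists of an affine subspace of dimension at most $D$ and a vector $\h$. If the subspace contains no feasible point, the answer says only that. Otherwise the answer is the minimizer $\x$ of $f$ on the subspace, together with $f(\x)$, $\nabla f(\x)$ and $\nabla^2f(\x)\h$. The case $D=0$ is an ordinary evaluation. A {\em deterministic black-box method} knows the dimension, $\x^0$, $L$, $l$, $\Delta$ and $\epsilon$, and has no other access to $f$ than queries.

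Let $X_k\subseteq\R^n$ be the span of the first $k$ coordinate vectors, with $X_0=\{\zero\}$. We call a function a {\em chain} if its gradient lies in $X_{k+1}$ at every point of $X_k$ in its domain, for all $k<n$. This is the usual device for oracle lower bounds \cite{NY,Nes,CDHS}. We first construct functions
\begin{equation}\label{form}
F(\x)=B(\x)-\gamma x_1+\tfrac12\x^TQ\x ,
\end{equation}
where $B$ is a chain of the form \eqref{barrier}, possibly zero, and $Q$ is tridiagonal and positive definite. We call $F$ {\em hard} if
\begin{equation}\label{hard}
\operatorname{cond}\nabla^2F(\x^*)<\kappa,\qquad v_F(\zero)<\Delta,\qquad\inf_{X_{n-1}}v_F>\epsilon\Delta .
\end{equation}
The quadratic term will be converted to logarithms afterward.

The idea is as follows. The standard quadratic chain of length $n=NM$ has condition number of order $n^2$. We add constraints that are nearly tight at the optimizer and hold every $M$th coordinate in place, which lowers the condition number there to order $M^2$. Such a constraint would ordinarily show up in the gradient and reveal a distant coordinate. We pair it with its mirror image, so that the two contributions cancel until that coordinate is reached. To keep the initial residual of order $N^2$, we attach the held coordinates to one another along a tree.

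Assume $\kappa\ge\Delta\ge400^2$. Let $N$ be the largest power of two not exceeding $\sqrt\Delta/10$, and put
\[
M=\lfloor\sqrt\kappa/400\rfloor,\qquad n=NM,\qquad\gamma=3\Delta/2 .
\]
Then $M>\sqrt\kappa/800$, and so
\begin{equation}\label{sizes}
150N^2\le\gamma<600N^2,\qquad N\le80M,\qquad n>\sqrt{\kappa\Delta}/16000 .
\end{equation}

The tree has nodes $0,\ldots,N-1$ and root $0$. For $j\ge1$, let $\rho_j$ be the largest power of two dividing $j$, and let the parent of $j$ be $\pi(j)=j-\rho_j$. Put $\rho_0=N$ and call $\rho_j$ the level of $j$. The following facts are immediate from binary notation. The subtree of $j$ consists of the $\rho_j$ nodes $j,\ldots,j+\rho_j-1$. Levels strictly increase toward the root. The children of a node have distinct levels. The intervals $[\pi(j),j]$ belonging to one level are disjoint.

Define
\[
\mu_j=N^2(\rho_j/N)^{1/4}\in[N,N^2],\qquad\theta_j=1-\frac1N+\frac1{\mu_j}\in(0,1] .
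\]
For a vector $\x$ write $x_{(j)}=x_{jM+1}$. Let
\begin{align*}
B(\x)={}&-\ln\bigl(1+N^{-2}-x_{(0)}\bigr)+\sum_{j=1}^{N-1}B_j\bigl(x_{(\pi(j))},x_{(j)}\bigr),\\
B_j(u,w)={}&2N\theta_ju-\ln\bigl(1/N+\theta_ju-w\bigr)-\ln\bigl(1/N+\theta_ju+w\bigr).
\end{align*}
Both $\zero$ and $\one$ are feasible. At $\one$ the root constraint has slack $1/\mu_0$. The two constraints of $B_j$ have slacks $1/\mu_j$ and $1/\nu_j$, where $\nu_j=(2+1/\mu_j)^{-1}\in[1/3,1/2]$. Finally, let $\tau_i$ be the $i$th entry of $\nabla B(\one)$, and define the symmetric tridiagonal matrix $Q$ by
\[
\h^TQ\h=E(\h)-\sum_{i=1}^n\tau_ih_i^2,\qquad
E(\h)=\gamma h_1^2+4\gamma n\sum_{i=1}^{n-1}(h_i-h_{i+1})^2 .
\]

\begin{lemma}\label{lem:hard}
With these definitions $B$ is a chain, $Q$ is positive definite, and the function \eqref{form} is hard for every $\epsilon\le1/2$.
\end{lemma}

\begin{proof}
{\em The chain property.} The root term involves only $x_1$. We have $\partial_wB_j(u,0)=0$ and $\partial_uB_j(0,0)=0$. Since $\pi(j)<j$, the gradient of the term $B_j$ lies in $X_k$ whenever $\x\in X_k$.

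{\em The matrix $Q$.} The Cauchy--Schwarz inequality gives
\begin{equation}\label{sup}
\max_ih_i^2\le\frac{5E(\h)}{4\gamma},\qquad\sum_i|h_i-h_{i+1}|\le\frac12\sqrt{\frac{E(\h)}\gamma} .
\end{equation}
Hence also $\sum_i|h_i^2-h_{i+1}^2|\le5E(\h)/(4\gamma)$. Differentiation gives
\[
\nabla B_j(1,1)=(\alpha_j-\mu_j,\ \mu_j-\nu_j),\qquad
\alpha_j=2N\theta_j+(1-\theta_j)\mu_j-\theta_j\nu_j\in[0,3N] .
\]
Therefore
\[
\sum_i\tau_ih_i^2=N^2h_{(0)}^2+\sum_{j\ge1}\bigl(\alpha_jh_{(\pi(j))}^2-\nu_jh_{(j)}^2\bigr)+\sum_{j\ge1}\mu_j\bigl(h_{(j)}^2-h_{(\pi(j))}^2\bigr).
\]
The first two terms together have absolute value at most $4N^2\max_ih_i^2$. In the last term, the intervals of one level are disjoint and $\sum_{k\ge1}2^{-k/4}<6$. Its absolute value is thus at most $6N^2\sum_i|h_i^2-h_{i+1}^2|$. The total is at most $12.5N^2E(\h)/\gamma\le E(\h)/10$, so
\begin{equation}\label{QE}
0.9\,E(\h)\le\h^TQ\h\le1.1\,E(\h).
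\end{equation}
In particular $Q\succ0$. Moreover $Q\one=\gamma\e_1-\nabla B(\one)$, so $\nabla F(\one)=\zero$ and $\x^*=\one$.

{\em The residuals.} By \eqref{breg}, with the sum taken over the constraints of $B$,
\[
v_F(\x)=\tfrac12(\x-\one)^TQ(\x-\one)+\sum_i\varphi\bigl(s_i(\x)/s_i(\one)\bigr).
\]
At $\x=\zero$ the slack ratios are $N^2+1$, $\mu_j/N\in[1,N]$ and $\nu_j/N\in[1/(3N),1]$. The corresponding values of $\varphi$ are at most $N^2$, $N$ and $\ln(3N)\le2N$. Since $E(\one)=\gamma$,
\[
v_F(\zero)\le0.55\gamma+4N^2\le0.6\gamma<\Delta .
\]
If $x_n=0$, then \eqref{sup} gives $E(\x-\one)\ge0.8\gamma$. Hence $v_F(\x)\ge0.36\gamma=0.54\Delta$.

{\em The Hessian at the optimizer.} Put $y_0=h_{(0)}$ and $y_j=h_{(j)}-\theta_jh_{(\pi(j))}$. Then
\begin{equation}\label{hess}
\h^T\nabla^2F(\one)\h=\h^TQ\h+\sum_{j\ge0}\mu_j^2y_j^2+\sum_{j\ge1}\nu_j^2\bigl(h_{(j)}+\theta_jh_{(\pi(j))}\bigr)^2 .
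\end{equation}
Let ${\cal P}_j$ be the path from $j$ to the root, including both ends. Since $0<\theta_i\le1$, we have $|h_{(j)}|\le\sum_{i\in{\cal P}_j}|y_i|$. The levels on the path are distinct and $\sum_{k\ge0}2^{-k/2}<4$, so by Cauchy--Schwarz
\[
h_{(j)}^2\le4\sum_{i\in{\cal P}_j}(N/\rho_i)^{1/2}y_i^2 .
\]
Node $i$ lies on exactly $\rho_i$ of these paths. Summing over $j$,
\[
\sum_jh_{(j)}^2\le4\sum_i(N\rho_i)^{1/2}y_i^2=\frac4{N^3}\sum_i\mu_i^2y_i^2 .
\]
Each coordinate of $\h$ is some $h_{(j)}$ plus fewer than $M$ consecutive differences from its own block of $M$ coordinates. Thus
\[
\|\h\|^2\le2M\sum_jh_{(j)}^2+2M^2\sum_i(h_i-h_{i+1})^2\le\frac{8M}{N^3}\,\h^T\nabla^2F(\one)\h .
\]
The last step uses \eqref{QE}, \eqref{hess} and $3.6\gamma n\ge N^3M/4$.

In the other direction, \eqref{QE} and \eqref{sizes} give $\|Q\|\le19\gamma n\le11400N^3M$. The two terms of \eqref{hess} with index $j\ge1$ sum to at most $4\mu_j^2(h_{(j)}^2+h_{(\pi(j))}^2)$. A node and its children have distinct levels, so their values of $\mu^2$ sum to at most $4N^4$. Hence $\|\nabla^2B(\one)\|\le16N^4\le1280N^3M$. The condition number is therefore at most $8\cdot12680M^2<(400M)^2\le\kappa$.
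\end{proof}

The next lemma uses the resisting oracle of \cite{NY}. A log-barrier function in several variables is not rotation invariant, so we choose the basis of the unused directions adaptively as well.

\begin{lemma}\label{lem:resist}
Suppose there is a hard function \eqref{form} on $\R^n$. Then every deterministic black-box method needs at least $n$ queries on some log-barrier function in $n(D+3)$ variables with parameters $(L,l,\Delta)$.
\end{lemma}

\begin{proof}
Write $Q=C^TC$ with $C$ upper bidiagonal. For a positive integer $K$ let
\[
\psi_K(t)=-K\ln\bigl(1-t/\sqrt{2K}\bigr)-K\ln\bigl(1+t/\sqrt{2K}\bigr).
\]
Then $f_K(\x)=B(\x)-\gamma x_1+\sum_i\psi_K((C\x)_i)$ has the form \eqref{barrier}. Its domain is bounded, so it has a minimizer. It is a chain, because $\psi_K'(0)=0$ and $(C\x)_i=0$ for $\x\in X_k$ and $i>k$.

We have $\psi_K(t)\ge t^2/2$ and $\psi_K(0)=0$. As $K\to\infty$, $\psi_K(t)\to t^2/2$ with two derivatives, uniformly on bounded sets. Therefore $f_K\ge F$, $f_K(\zero)=F(\zero)$ and $\min f_K\to\min F$. Since $F$ is strongly convex, the minimizers converge, and so do the Hessians at the minimizers. For large $K$, the function $f=f_K$ thus satisfies the strict inequalities \eqref{hard}. After multiplying $\x$ by a scalar, it has parameters $(L,l,\Delta)$ with $\x^0=\zero$.

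Let $\u^1,\ldots,\u^n,\z^1,\z^2,\ldots$ be an orthonormal basis of $\R^{n(D+3)}$, and let $U$ have columns $\u^k$. The log-barrier function
\[
\hat f(\x)=f(U^T\x)+\sum_i\psi_1\bigl(\sqrt l\,\langle\z^i,\x\rangle\bigr)
\]
has the same parameters, and $v_{\hat f}(\x)\ge v_f(U^T\x)$.

We choose the basis while the method runs. On receiving query $k$, we add at most $D+2$ vectors $\z^i$, so that the queried subspace and $\h$ lie in the span of $\u^1,\ldots,\u^{k-1}$ and the $\z^i$ chosen so far. We then choose $\u^k$ orthogonal to all of these. Now $U^T\h\in X_{k-1}$, and $U^T\x\in X_{k-1}$ on the queried subspace. The chain property, and its derivative along $X_{k-1}$, place $\nabla f(U^T\x)$ and $\nabla^2f(U^T\x)U^T\h$ in $X_k$. Also $\psi_1(0)=\psi_1'(0)=0$. Hence the answer does not depend on the basis vectors not yet chosen.

If the method stops after fewer than $n$ queries, we treat its output $\x$ as one more query and complete the basis. Then $U^T\x\in X_{n-1}$, so $v_{\hat f}(\x)>\epsilon\Delta$.
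\end{proof}

\noindent{\bf Remark.} If a method satisfies $\x^{j+1}\in\x^0+\Sp\{\g^0,\ldots,\g^j\}$, as nonlinear CG and CGSO do, no rotation is needed: $\x^j\in X_j$ on $f$ itself. In this case the example has at most two variables in each constraint.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Delta\ge1$, $\kappa\ge\max(2,\Delta)$, $0<\epsilon\le1/2$ and $D\ge0$. Every deterministic black-box method needs at least
\[
c\,\sqrt\kappa\,\bigl(\sqrt\Delta+\ln(1/\epsilon)\bigr)
\]
queries to reach residual $\epsilon\Delta$ on some log-barrier function with parameters $(L,l,\Delta)$. The number of variables is $O(D+1)$ times this bound.
\end{theorem}

\begin{proof}
The logarithmic term is classical; we include a short derivation. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $n$ be the largest integer with $q^{2(n-1)}>\epsilon$. Since $q^{2n}\le\epsilon$ and $\ln(1/q)\le2/(\sqrt\kappa-1)$, we have $n\ge\frac14(\sqrt\kappa-1)\ln(1/\epsilon)$. Take $B=0$ and
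\[
\h^TQ\h=h_1^2+\frac1{1-q^2}\sum_{i<n}(h_{i+1}-qh_i)^2 .
\]
Then $Q^{-1}$ is the Kac--Murdock--Szeg\H{o} matrix $(q^{|i-j|})$. The absolute row sums of $Q$ are at most $(1+q)/(1-q)=\sqrt\kappa$, and those of $Q^{-1}$ are strictly less than $\sqrt\kappa$. Hence $\operatorname{cond}Q<\kappa$.

The minimizer of \eqref{form} has entries $\gamma q^{i-1}$. Thus $v_F(\zero)=\gamma^2/2$, and the least residual on $X_{n-1}$ is
\[
\frac{(x_n^*)^2}{2(Q^{-1})_{nn}}=q^{2(n-1)}\,\frac{\gamma^2}2 .
\]
So $F$ is hard when $\gamma^2/2$ is slightly below $\Delta$, and Lemma~\ref{lem:resist} gives the bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$.

If $\Delta<400^2$, this already proves the theorem. Otherwise Lemmas~\ref{lem:hard} and \ref{lem:resist} also give the bound $\sqrt{\kappa\Delta}/16000$, and we take the larger of the two.
\end{proof}

\section{Attaining the bound in evaluations}\label{sec:eval}

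An iteration in Theorem~\ref{thm:greedy} solves a nonlinear subproblem of growing dimension. To control evaluations, we return to the two directions of \cite{NY,KV}: the displacement $\x^j-\x^0$ and a running sum of gradients. We impose orthogonality to these on the gradient of a local quadratic model instead of on the gradient of $f$. This can be done exactly, so no nonlinear inner iteration is needed. Enough steps of linear CG on the model then remove the large eigenvalues allowed by property (b).

Subspace optimization was combined with truncated Newton steps by Zibulevsky \cite{Zib}. The following lemma joins three standard tools: deflation \cite{Nic}, residual smoothing \cite{ZW}, and polynomial bounds for outlying eigenvalues \cite{AL}.

\begin{lemma}\label{lem:krylov}
Let $G\succ0$ have at most $k$ eigenvalues greater than $\Lambda>0$, and put $t=2k+1$. Let $\g$ be a vector and $Z$ a subspace of dimension at most two. With at most $t+2$ products with $G$, one can compute $\d$, $\delta=\|\d\|_G$ and $\r=\g+G\hat\d$ such that
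\[
\langle\g,\d\rangle=-\delta^2,\qquad\|\hat\d\|_G\le\delta,\qquad\r\perp Z,\qquad\|\r\|\le\sqrt\Lambda\,\delta/t .
\]
\end{lemma}

\begin{proof}
Choose $\z\in Z$ so that $\u=\g+G\z$ is orthogonal to $Z$. Let $I-W$ be the $G$-orthogonal projector onto $Z$, and put $S=GW=W^TGW$. Then $0\preceq S\preceq G$, and $S$ has kernel $Z$ and range $Z^\perp$. For every $\y$,
\begin{equation}\label{defl}
\g+G(\z+W\y)=\u+S\y\in Z^\perp,\qquad\|\z+W\y\|_G^2=\|\z\|_G^2+\|\y\|_S^2 .
\end{equation}
After $G$ has been applied to a basis of $Z$, each product with $S$ costs one product with $G$.

Run $t$ steps of linear CG on $S\y=-\u$ in $Z^\perp$, starting from $\y^0=\zero$. The residuals $\u^i=\u+S\y^i$ are mutually orthogonal, and $\|\y^i\|_S$ is nondecreasing. If a residual vanishes, the later iterates are taken equal to the current one. Let ${\cal K}=\Sp\{\u,S\u,\ldots,S^{t-1}\u\}$ and put $\d=\z+W\y^t\in Z+{\cal K}$. The vector $\g+G\d=\u^t$ is orthogonal to $Z+{\cal K}$, so $\langle\g,\d\rangle=-\delta^2$.

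If some residual vanishes, take $\hat\d=\d$ and $\r=\zero$. Otherwise let $\hat\y$ be the average of $\y^0,\ldots,\y^{t-1}$ with weights proportional to $\|\u^i\|^{-2}$, and put $\hat\d=\z+W\hat\y$. By \eqref{defl}, $\|\hat\d\|_G\le\delta$ and $\r\perp Z$. By orthogonality, $\r$ is the shortest vector in the affine hull of $\u^0,\ldots,\u^{t-1}$. This hull consists of the vectors $p(S)\u$ with $\deg p\le2k$ and $p(0)=1$.

Let $\bar S$ be the compression of $S$ to ${\cal K}$. For such $p$ we have $p(S)\u=p(\bar S)\u$, and $\u=-\bar S\y^t$. Therefore
\[
\|\r\|^2\le\delta^2\max\{\lambda\,p(\lambda)^2:\lambda\mbox{ an eigenvalue of }\bar S\}.
\]
By interlacing, at most $k$ eigenvalues $\lambda_i$ of $\bar S$ exceed $\Lambda$. Take $p(\lambda)=p_0(\lambda)\prod_i(1-\lambda/\lambda_i)$, where $p_0$ is the polynomial of degree $k$ defined by
\[
p_0(\Lambda\sin^2\vartheta)=\frac{\sin t\vartheta}{t\sin\vartheta}.
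\]
Then $p(0)=1$, $p$ vanishes at each $\lambda_i$, and $\lambda p(\lambda)^2\le\lambda p_0(\lambda)^2\le\Lambda/t^2$ on $[0,\Lambda]$.
\end{proof}

In the algorithm below, $G^j$ is any symmetric matrix with
\begin{equation}\label{Gj}
\nabla^2f(\x^j)\preceq G^j\preceq2\nabla^2f(\x^j).
\end{equation}
The Hessian itself qualifies; the extra freedom is used in the next section.

\begin{alg}\label{alg1}
\rm
\begin{tabbing}
\\
++\=+++\=+++\=+++\=\kill
\>SUBROUTINE: {\tt halve}$(\x^0,V)$\\
\>\>$t=2\lfloor6V\rfloor+1$;\quad $m=\lceil6+12V+14\sqrt{\kappa(1+V)}/t\rceil$;\quad $\q=\zero$;\\
\>\>{\bf for} $j=0,\ldots,m-1$\\
\>\>\>$Z=\Sp\{\x^j-\x^0,\ \q\}$;\\
\>\>\>obtain $\d^j,\delta_j,\r^j$ from Lemma~\ref{lem:krylov} with $G^j$, $\g^j$, $Z$ and $t$;\\
\>\>\>$\x^{j+1}=\x^j+\d^j/(1+\delta_j)$;\\
\>\>\>{\bf if} $\delta_j\le1/3$\\
\>\>\>\>$\q=\q+\r^j$;\\
\>\>{\bf return} $\x^m$;\\
\>MAIN PROCEDURE:\\
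\>\>$\x=\x^0$;\\
\>\>{\bf for} $i=0,\ldots,\lceil\log_2(1/\epsilon)\rceil-1$\\
\>\>\>$\x={\tt halve}(\x,2^{-i}\Delta)$;\\
\>\>{\bf return} $\x$;
\end{tabbing}
\end{alg}

\begin{theorem}\label{thm:eval}
For a log-barrier function with known parameters $(L,l,\Delta)$, Algorithm~\ref{alg1} returns a point with residual at most $\epsilon\Delta$. The total number of gradient evaluations and products with the matrices $G^j$ is bounded by \eqref{upper2}.
\end{theorem}

\begin{proof}
Consider a call of {\tt halve} with $v_f(\x^0)\le V$. By \eqref{Gj}, $\|\x^{j+1}-\x^j\|_{\x^j}\le\delta_j/(1+\delta_j)<1$. So $\x^{j+1}$ is feasible, and \eqref{sc} gives the usual damped Newton estimate
\begin{equation}\label{decr}
f(\x^j)-f(\x^{j+1})\ge\frac{\delta_j^2}{1+\delta_j}-\omega_*\Bigl(\frac{\delta_j}{1+\delta_j}\Bigr)=\omega(\delta_j).
\end{equation}
By induction $v_f(\x^j)\le V$ for all $j$. By (b) and \eqref{Gj}, Lemma~\ref{lem:krylov} applies at each iterate with $k=\lfloor6V\rfloor$ and $\Lambda=8L$.

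Call step $j$ short if $\delta_j\le1/3$, and long otherwise. For a short step put $\zeta=\|\x^j-\x^*\|_{\x^j}$. By \eqref{sc}, $\langle\g^j,\x^j-\x^*\rangle\ge v_f(\x^j)+\omega(\zeta)$. By \eqref{Gj}, $|\langle G^j\hat\d^j,\x^j-\x^*\rangle|\le\sqrt2\,\delta_j\zeta$. Since $\sqrt2\,\delta_j<1/2$,
\begin{equation}\label{subgrad}
\langle\r^j,\x^j-\x^*\rangle\ge v_f(\x^j)-\omega_*(\sqrt2\,\delta_j)\ge v_f(\x^j)-2\delta_j^2 .
\end{equation}

Suppose that $v_f(\x^m)>V/2$, so that the total decrease is less than $V/2$. By \eqref{decr}, a long step gains at least $1/24$ and a short step at least $3\delta_j^2/8$. Hence there are fewer than $12V$ long steps, and $\sum_{\rm short}\delta_j^2\le4V/3$. Each $\r^j$ is orthogonal to the current $\q$, so the final $\q$ satisfies
\[
\|\q\|^2=\sum_{\rm short}\|\r^j\|^2\le\frac{32LV}{3t^2}.
\]
Let $m'$ be the number of short steps. Sum \eqref{subgrad} over them, and use $\r^j\perp\x^j-\x^0$ and (a):
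\[
\frac{m'V}2-\frac{8V}3\le\langle\q,\x^0-\x^*\rangle\le\frac{7V\sqrt{\kappa(1+V)}}t .
\]
It follows that $m<6+12V+14\sqrt{\kappa(1+V)}/t$, contrary to the definition of $m$. Thus $v_f(\x^m)\le V/2$.

The cost of the call is at most
\[
(t+3)m\le4tm\le4(1+12V)(7+12V)+56\sqrt{\kappa(1+V)} .
\]
Summing over $V=2^{-i}\Delta$ gives \eqref{upper2}.
\end{proof}

\section{Remarks on divided differences}\label{sec:dd}

In \cite{KV} a Hessian-vector product is charged as a constant number of evaluations, and Theorem~\ref{thm:lower} allows such products. We show here that each product in Algorithm~\ref{alg1} can be replaced by one gradient evaluation, so that \eqref{upper2} holds for a method using gradients alone.

If $v_f(\x)\le\Delta$, then $\varphi(s_i(\x))\le\Delta$, and hence $e^{-1-\Delta}\le s_i(\x)\le2+2\Delta$. So $H=\nabla^2f(\x)$ has its spectrum between the known numbers $\bar l=l/(2+2\Delta)^2$ and $\bar L=e^{2+2\Delta}L$. Let $\z$ be a unit vector and $0<\alpha\le1/(2\sqrt{\bar L})$. Since $|\a_i^T\z|/s_i(\x)\le\sqrt{\bar L}$, the point $\x+\alpha\z$ is feasible. Moreover
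\[
\y=\frac{\nabla f(\x+\alpha\z)-\nabla f(\x)}\alpha=\Bigl(\sum_i\frac{\a_i\a_i^T}{s_i(\x)\,s_i(\x+\alpha\z)}\Bigr)\z
\]
satisfies $\|\y-H\z\|\le2\alpha\bar L^{3/2}$.

During one application of Lemma~\ref{lem:krylov}, maintain an orthonormal basis $\z^1,\z^2,\ldots$ of the vectors whose products have been requested. Compute the quotient $\y^i$ whenever a new $\z^i$ is added. For the analysis, extend the final list to an orthonormal basis of the whole space and define a symmetric matrix $\tilde H$ in that basis. If $\y^i$ was computed and $k\ge i$, its $(k,i)$ and $(i,k)$ entries are $\langle\z^k,\y^i\rangle$. Its other entries are those of $H$. Then
\[
\tilde H\z^i=\y^i+\sum_{k<i}\bigl(\langle\z^i,\y^k\rangle-\langle\z^k,\y^i\rangle\bigr)\z^k ,
\]
which is available as soon as $\y^i$ is.

The Frobenius norm of $\tilde H-H$ is at most $2\alpha\bar L^{3/2}\sqrt{2(t+2)}$. Choose $\alpha$ so that this is at most $\bar l/2$. Then $G=\tilde H+(\bar l/2)I$ satisfies \eqref{Gj}, and the procedure supplies exact products with $G$ at one gradient each. The step $\alpha$ is exponentially small in $\Delta$, so this is a statement about exact arithmetic. We make no claim about rounding errors.

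\section{Conclusion}

For ill-conditioned log-barrier functions, the level-set condition number in the bound of Karimi and Vavasis can be replaced by the condition number at the optimizer if their correction procedure is suitably changed. The cost is an additional term $\sqrt{\kappa\Delta}$, and no deterministic black-box method can avoid it. For $\kappa\ge2$, the resulting complexity $\Theta(\sqrt\kappa\,(\sqrt\Delta+\ln(1/\epsilon)))$ is established for exact subspace optimizations when $\kappa\ge\Delta\ln^4(2+\Delta)$, and for gradient evaluations when $\kappa\ge\Delta^3$.

Several questions remain. We have not determined the complexity outside these ranges, and we do not know whether the term $\Delta^2$ in \eqref{upper2} can be lowered to nearly $\Delta$. Our example hides its constraints by an exact cancellation that a random query would disturb, so the randomized complexity may be smaller. Finally, the lower bound applies to CGSO but our upper bounds are for other methods. It is open whether CGSO itself, with its small subspaces and no knowledge of the parameters, attains the bound.

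\end{document}
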